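# The monotone combiner with many features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the trainable monotone combiner, which maximizes the AUC on a labeled sample among all monotone discriminant functions. We ask which function it learns when the features are many. Our model has a fixed block of strong features, $k\to\infty$ weak features and $n$ examples per class. The answer depends on $n$ only through
$$\delta=\lim \sqrt{2\pi k/e}\;n^{-1/k}.$$
We prove that for finite $\delta$ the logarithm of the trained discriminant function becomes additive in the weak features, although training imposes no such structure. Its terms are the log-likelihood ratios of the single features, each smoothed by one implicit step of the heat flow. This yields exact limits for both the training AUC and the AUC on unseen data. In particular, useless features add Gaussian noise of standard deviation $\delta$ to the log-score, and the discriminant function is consistent if and only if $\delta=0$.

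## 1 Introduction

A monotone combiner merges several features, typically outputs of base classifiers, into a score that cannot decrease when a feature increases. Grosman [1] trains it by cutting a labeled sample into layers. The quality of a layer is its ratio of *positives* to *negatives*, and a new point receives the best quality found below it. The result maximizes the training AUC. Its behaviour on unseen data and the effect of feature selection are left open in [1].

For a fixed number $k$ of features, estimators of this kind are consistent [2] and have known error rates [3]. For growing $k$, consistency was proved in [4] for samples of size $e^{\omega(k^2)}$. These results bound the error when it is small. They do not describe a combiner that overfits, and a staircase function with a huge number of corners need not have a simple description. We therefore ask:

> *When there are too many features for the sample, which function does the combiner learn instead of the right one?*

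We answer this for a fixed block $z$ of strong features together with $k$ weak features $u_1,\dots,u_k\in(0,1)$. Suppose that the true log-likelihood ratio is asymptotically
$$\ell(z)+\frac1{\sqrt k}\sum_i a_i(u_i)+\text{const}.$$
For $0<\delta<\infty$ we prove that on unseen points
$$\log \mathit{score}(z,u)=\ell(z)+\frac1{\sqrt k}\sum_i \psi_i(u_i)+\text{const}+o(1),$$
where $\psi_i$ solves
$$\psi_i'(u)\int_0^u(a_i-\psi_i)=\tau .$$
The number $\tau$ is common to all features and is fixed by one scalar equation involving $\delta$. The same formula describes the training *negatives*, while the training *positives* receive an extra $\tau$. This has four consequences.

**(A) Exact learning curve.** The training AUC and the test AUC have explicit limits. On pure noise the training AUC tends to $\Phi(\delta/\sqrt2)$, where $\Phi$ is the standard normal distribution function.

**(B) Price of useless features.** Whatever their continuous distributions, $k$ independent useless features add an $\mathcal N(-\delta^2/2,\delta^2)$ error to the log-score.

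**(C) Sharp sample size.** The discriminant function is consistent exactly when $n^{1/k}/\sqrt k\to\infty$.

**(D) Harmless overfitting.** Without strong features, the overfitted combiner attains the best possible test AUC exactly when the weak features are, to first order, Gaussian shifts of equal size.

Section 2 fixes the model and Section 3 constructs the functions $\psi_i$. Sections 4 and 5 prove the limit theorem. Section 6 computes the AUC and Section 7 gives examples. Earlier work is discussed in Section 8 and open problems in Section 9.

## 2 From layers to a statistical model

Points are ordered coordinatewise. For a set $A$ let ${\uparrow}A=\{y: y\ge x\text{ for some }x\in A\}$, and call $U$ an *upper set* if $U={\uparrow}U$. The sample $S=P\cup N$ consists of $n$ *positives* and $n$ *negatives*, with empirical distributions $P_n$ and $N_n$. A *monotone subsample* is the intersection of $S$ with an upper set.

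We use the following facts from [1, Algorithm 1 and Lemma 4.9]. Training partitions $S$ into layers $L_1,L_2,\dots$ such that every union $L_1\cup\dots\cup L_i$ is monotone. The qualities $Q(L_i)=|L_i\cap P|/|L_i\cap N|\in[0,\infty]$ do not increase with $i$. For every layer $L$ and every monotone subsample $V$,
$$|L\cap V\cap P|\,|L\cap N|\le |L\cap P|\,|L\cap V\cap N|. \tag{1}$$

Let $Q(s)$ be the quality of the layer containing $s\in S$. The smallest and the largest monotone prolongations of $Q$ (see [5]) are
$$Q_{\min}(x)=\max_{s\in S,\ s\le x}Q(s),\qquad Q_{\max}(x)=\min_{s\in S,\ s\ge x}Q(s),$$
with $\max\emptyset=0$ and $\min\emptyset=\infty$. The first is the discriminant function of [1, Theorem 3.1].

**Lemma 2.1.** *For $0<\lambda<\infty$, the subsample $V_\lambda=\{s\in S:Q(s)\ge\lambda\}$ maximizes $P_n(V)-\lambda N_n(V)$ among monotone subsamples. Moreover,*
$$\{Q_{\min}\ge\lambda\}={\uparrow}V_\lambda={\uparrow}(V_\lambda\cap P).$$

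*Proof.* By (1), a layer $L$ of finite quality contributes at most $(Q(L)-\lambda)N_n(L\cap V)$. This is at most zero if $Q(L)<\lambda$, and at most the contribution of the whole layer otherwise. A layer of infinite quality has no *negatives*, so it is best taken whole. This proves optimality.

The monotone subsample $S\cap{\uparrow}(V_\lambda\cap P)$ lies in $V_\lambda$ and has the same *positives*. By optimality it equals $V_\lambda$, which gives the second assertion. □

Our feature space is $\mathbb R^r\times(0,1)^k$, with points $x=(z,u)$. The number $r\ge0$ is fixed, and all limits refer to $k\to\infty$. The weak features form a fixed number $m$ of groups. Feature $i$ belongs to group $j(i)$, and the share of group $j$ tends to $\alpha_j>0$.

Let $\mathcal H$ be the space of tuples $f=(f_1,\dots,f_m)$ of functions in $L^2(0,1)$ with integral zero. Put
$$\langle f,g\rangle=\sum_j\alpha_j\int_0^1 f_jg_j,\qquad W_f(x)=\frac1{\sqrt k}\sum_{i=1}^k f_{j(i)}(u_i).$$

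**Definition 2.2** (Direction). A sequence of probability densities $\rho$ on $(0,1)^k$ has *direction* $f\in\mathcal H$ if $\log\rho-W_f+\|f\|^2/2\to0$ in Lebesgue measure.

This is Le Cam's local asymptotic normality. Recall that two sequences of measures are *mutually contiguous* if the same sequences of sets have vanishing measure under both.

**Lemma 2.3.**

1. *If densities $p_{j,k}$ on $(0,1)$ satisfy $2\sqrt k(\sqrt{p_{j,k}}-1)\to f_j$ in $L^2$, then $\prod_i p_{j(i),k}(u_i)$ has direction $f$. Every $f\in\mathcal H$ arises in this way.*
2. *If $\rho$ has direction $f$, then $\rho$ and Lebesgue measure are mutually contiguous. Under $\rho$ we have $W_g\Rightarrow\mathcal N(\langle f,g\rangle,\|g\|^2)$ for each $g\in\mathcal H$.*
3. *If $\rho,\rho'$ have directions $f,g$, then $\limsup d_{TV}(\rho,\rho')\le\|f-g\|$.*

*Proof.* Part 1 is [6, Lemma 25.14], applied to each group. For a given $f$, take $p_{j,k}$ proportional to $(1+f_j/(2\sqrt k))^2$. Part 2 follows from the central limit theorem and Le Cam's first and third lemmas [6, Examples 6.5 and 6.7]. By part 2,
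$$d_{TV}(\rho,\rho')=\mathbb E_\rho(1-\rho'/\rho)_+\to2\Phi(\|f-g\|/2)-1\le\|f-g\|. \qquad\square$$

The following assumption is in force from now on.

**Assumption 2.4.** The sample points are independent. The *positives* have law $\nu_+=\nu^0_+\otimes\rho_+$ and the *negatives* have law $\nu_-=\nu_-^0\otimes\rho_-$. Furthermore:

- $\nu^0_\pm$ are fixed laws on $\mathbb R^r$ with Lebesgue densities, and $d\nu_+^0/d\nu_-^0=e^{\ell}$ for a non-decreasing Borel function $\ell:\mathbb R^r\to\mathbb R$. For $r=0$ we put $\ell=0$.
- $\rho_-$ has direction $b$ and $\rho_+$ has direction $b+a$, where every $a_j$ is non-decreasing.
- $n\to\infty$ and $\delta_k:=\sqrt{2\pi k/e}\,n^{-1/k}\to\delta\in[0,\infty]$.

**Remark 2.5.** Strictly increasing transformations of single features do not affect the combiner, so the interval $(0,1)$ is only a normalization. Independent continuous features that carry no information correspond to $a=b=0$. We allow $b\ne0$ so that the two classes play symmetric roles.

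## 3 Smoothed likelihood ratios

Call $\theta=(\theta_1,\dots,\theta_m)$ *admissible* if each $\theta_j$ is non-negative and absolutely continuous on $[0,1]$, vanishes at $0$ and $1$, and has $\theta_j'\in L^2$. Then $\theta'\in\mathcal H$. For non-decreasing $v\in L^2(0,1)$, Fubini's theorem applied to $v-v(\frac12)$ gives
$$-\int v\,\theta_j'=\int\theta_j\,dv\ge0. \tag{2}$$
Put $\mathcal E(\theta)=\sum_j\alpha_j\int\log\theta_j\in[-\infty,\infty)$.

**Optimization problem 3.1.** Given $0<\delta<\infty$, find an admissible $\theta$ that solves
$$\text{minimize }\ \tfrac12\|a-\theta'\|^2\qquad\text{subject to }\ \mathcal E(\theta)\ge\log\frac{\delta}{\sqrt{2\pi e}}.$$

**Lemma 3.2.** *Optimization problem 3.1 has a unique solution $\theta$. The components of $\psi=a-\theta'$ are continuously differentiable on $(0,1)$, and there is $\tau>0$ with*
$$\psi_j'\theta_j=\tau\ \text{ for all } j,\qquad \mathcal E(\theta)=\log\frac{\delta}{\sqrt{2\pi e}}. \tag{3}$$
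*Conversely, an admissible $\theta$ with these properties is the solution. Finally,*
$$\langle\psi,\psi-a\rangle=\tau. \tag{4}$$

*Proof.* Convergence of $\theta'$ in $\mathcal H$ implies uniform convergence of $\theta$, so $\mathcal E$ is upper semicontinuous by Fatou's lemma. It is also concave. The feasible derivatives thus form a closed convex subset of $\mathcal H$. Large multiples of $u(1-u)$ are strictly feasible.

Hence there are a unique solution $\theta$ and a Lagrange multiplier $\tau\ge0$. That is, $\theta$ minimizes $\frac12\|a-\theta'\|^2-\tau\mathcal E(\theta)$ on $\{\mathcal E>-\infty\}$, and the constraint is tight if $\tau>0$. By (2) we have $\langle a,-\theta'\rangle\ge0$, so $\|a-\theta'/2\|<\|a-\theta'\|$. This excludes $\tau=0$.

Replace $\theta_j$ by $\theta_j+sv$, where $v\ge0$ is smooth with compact support in $(0,1)$, and let $s\downarrow0$. Monotone convergence gives
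$$-\int\psi_jv'\ge\tau\int v/\theta_j .$$
So $\psi_j$ is non-decreasing and $1/\theta_j$ is locally integrable. Then $\theta_j'=a_j-\psi_j$ is locally bounded. A locally Lipschitz function with locally integrable reciprocal has no zeros, so $\theta_j>0$ on $(0,1)$. Both signs of $s$ are now allowed, which gives $\psi_j'=\tau/\theta_j$. Identity (4) follows from (2) and (3).

Conversely, assume (3), so that (4) holds. For any feasible $\vartheta$, identity (2) and Jensen's inequality give
$$\langle\psi,-\vartheta'\rangle=\tau\sum_j\alpha_j\int\frac{\vartheta_j}{\theta_j}\ge\tau e^{\mathcal E(\vartheta)-\mathcal E(\theta)}\ge\tau. \tag{5}$$
With (4) this yields $\langle\psi,a-\vartheta'\rangle\ge\|\psi\|^2$, and so $\|a-\vartheta'\|\ge\|\psi\|$. □

**Remark 3.3.** Among increasing $C^1$ functions $v\in L^2$, the function $\psi_j$ minimizes
$$\tfrac12\int(v-a_j)^2-\tau\int\log v'.$$
Indeed, $\log t\le t-1$ together with (2) and (3) gives $\tau\int\log(v'/\psi_j')\le\int(v-\psi_j)(\psi_j-a_j)$, and convexity of the square does the rest. If $v$ and $a_j$ are read as quantile functions, the two integrals are the squared Wasserstein distance and the differential entropy. So $\psi_j$ arises from $a_j$ by one step of length $\tau$ of the Jordan–Kinderlehrer–Otto scheme for the heat equation [7].

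For $\delta=0$ we set $\theta=0$, $\psi=a$ and $\tau=0$. For every finite $\delta$ we put $\sigma=\|\psi\|$ and define the non-decreasing function
$$T(x)=\ell(z)+W_\psi(x)-\langle\psi,b\rangle-\sigma^2/2. \tag{6}$$

We also introduce a fictitious class of *positives* with law $\tilde\nu=\nu_+^0\otimes\tilde\rho$, where $\tilde\rho$ has direction $b+\psi$. The laws $\nu_-,\nu_+,\tilde\nu$ are mutually contiguous. By Definition 2.2, the densities $\tilde g$ of $\tilde\nu$ and $g_-$ of $\nu_-$ satisfy
$$\log(\tilde g/g_-)-T\to0\quad\text{in }\nu_-\text{-probability}. \tag{7}$$
Let $Z_\pm\sim\nu_\pm^0$ and $\xi\sim\mathcal N(0,1)$ be independent. Lemma 2.3 and (4) give
$$\begin{aligned}
T&\Rightarrow \ell(Z_-)-\sigma^2/2+\sigma\xi&&\text{under }\nu_-,\\
T&\Rightarrow \ell(Z_+)+\sigma^2/2+\sigma\xi&&\text{under }\tilde\nu,\\
T+\tau&\Rightarrow \ell(Z_+)+\sigma^2/2+\sigma\xi&&\text{under }\nu_+.
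\end{aligned} \tag{8}$$

For later use, let $\gamma=(\Phi^{-1},\dots,\Phi^{-1})\in\mathcal H$ and $\omega=\Phi'\circ\Phi^{-1}$. Then
$$\|\gamma\|=1,\qquad \omega'=-\Phi^{-1},\qquad(\Phi^{-1})'\,\omega=1,\qquad\int\log\omega=-\log\sqrt{2\pi e}. \tag{9}$$

## 4 Limit of the discriminant function, Part I

This section contains two complementary estimates. The first says that a given point is unlikely to lie above a typical training *positive* unless their values of $T$ differ by almost $\tau$ or more.

**Lemma 4.1** (Gap). *Let $0<\delta\le\infty$ and $t>0$. Suppose that $\chi\in\mathcal H$ has $C^1$ components, $\vartheta$ is admissible, $\chi_j'\vartheta_j=t$ for all $j$, and $-\infty<\mathcal E(\vartheta)\le\log(\delta/\sqrt{2\pi e})$. Then there are sets $\Gamma_k$ with $\nu_+(\Gamma_k)\to1$ and numbers $t_k\to t$ such that*
$$n\,\sup_y\ \nu_+\{x\in\Gamma_k:\ x\le y,\ W_\chi(y)-W_\chi(x)<t_k\}\to0. \tag{10}$$

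*Proof.* By the law of large numbers and contiguity, $k^{-1}\sum_i\log\vartheta_{j(i)}(u_i)\to\mathcal E(\vartheta)$ in $\nu_+$-probability. Also, $\log\rho_+$ is tight under $\nu_+$. Since $\delta_k/\sqrt{2\pi e}=\sqrt k\,n^{-1/k}/e$, there are $\eta_k\to0$ with $\eta_k\ge k^{-1/2}$ for which
$$\Gamma_k=\Big\{x:\ \rho_+(u)\le k,\ \ \prod_i\vartheta_{j(i)}(u_i)\le \frac{e^{k\eta_k}}{n}\Big(\frac{\sqrt k}{e}\Big)^k\Big\}$$
satisfies $\nu_+(\Gamma_k)\to1$. Put $t_k=te^{-2\eta_k}$.

Fix $y=(z',u')$ and substitute $v_i=\chi_{j(i)}(u_i')-\chi_{j(i)}(u_i)$. This substitution is injective, and $du=t^{-k}\prod_i\vartheta_{j(i)}(u_i)\,dv$. It maps the set in (10) into the simplex $\{v\ge0,\ \sum_i v_i<\sqrt k\,t_k\}$. Using $k!\ge(k/e)^k$, we bound the expression in (10) by
$$k\,t^{-k}e^{k\eta_k}\Big(\frac{\sqrt k}e\Big)^k\frac{(\sqrt k\,t_k)^k}{k!}\le ke^{-k\eta_k}\to0. \qquad\square$$

For $0<\delta<\infty$ we apply the lemma to $(\psi,\theta,\tau)$. As $\ell$ is non-decreasing, we obtain $\tau_k\to\tau$ with
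$$n\,\sup_y\ \nu_+\{x\in\Gamma_k:\ x\le y,\ T(y)-T(x)<\tau_k\}\to0. \tag{11}$$
For $\delta=0$ this holds with $\tau_k=0$ and $\Gamma_k$ the whole space.

The second estimate says that no upper set captures noticeably more training *positives* than it would capture of the fictitious class. To prove it we spread each *positive* upwards, using the maximum entropy ordered coupling of [8].

**Lemma 4.2.** *Let $p,q$ be probability densities on $(0,1)$ with values in $[\frac12,2]$, and suppose $D(y)=\int_0^y(p-q)>0$ on $(0,1)$. There is a pair $X\le Y$ with marginal densities $p,q$ whose conditional density $K(x,y)$ of $Y$ given $X$ satisfies*
$$\log\frac{K(X,Y)}{q(Y)}=-\log D(Y)-\zeta,$$
*where $\zeta$ is a standard exponential variable.*

*Proof.* Put $\Lambda(y)=\int_{1/2}^yq/D$. As $D$ is Lipschitz and $D(1)=0$, we have $\Lambda(1-)=\infty$. Hence
$$K(x,y)=\frac{q(y)}{D(y)}\,e^{\Lambda(x)-\Lambda(y)}\,\mathbf 1_{x<y}$$
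is a probability density in $y$, under which $\zeta=\Lambda(Y)-\Lambda(x)$ is standard exponential. Moreover $(De^\Lambda)'=pe^\Lambda$, and $De^\Lambda$ tends to zero at $0$. Therefore $\int p(x)K(x,y)\,dx=q(y)$. □

**Lemma 4.3** (Covering). *Let $\delta<\infty$ and $M=\lceil n/k\rceil$. If $P'_M$ is the empirical distribution of $M$ independent points with law $\nu_+$, then*
$$\mathbb E\sup_U\big(P'_M(U)-\tilde\nu(U)\big)\to0,$$
*where $U$ ranges over the Borel upper sets.*

*Proof.* The supremum is non-negative. It is attained at an upper set generated by some of the $M$ points, so it is measurable. Fix $\varepsilon>0$.

**Step 1: Regularization.** Choose a bounded $f\in\mathcal H$ with $\|f-(b+a)\|<\varepsilon$. Let $\vartheta_j$ be the piecewise linear interpolant of $\theta_j$ on a dyadic grid, plus $\varepsilon u(1-u)$. As the grid is refined, the interpolants converge uniformly and their derivatives converge in $L^2$. By dominated convergence, $\int\log\vartheta_j$ tends to $\int\log(\theta_j+\varepsilon u(1-u))$, which exceeds $\int\log\theta_j$. We can therefore fix a grid for which
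$$\|\vartheta'-\theta'\|<\varepsilon,\qquad \mathcal E(\vartheta)>\log\frac{\delta}{\sqrt{2\pi e}}. \tag{12}$$

**Step 2: An upward move.** We construct a pair $X\le Y$ in the feature space, independently in the strong block and in each weak coordinate. In a weak coordinate of group $j$ we use Lemma 4.2, for large $k$, with
$$p=1+\frac{f_j}{\sqrt k},\qquad q=1+\frac{f_j-\vartheta_j'}{\sqrt k},\qquad D=\frac{\vartheta_j}{\sqrt k}.$$
In the strong block we draw from $\nu_+^0$ and add an independent uniform vector from $(0,h)^r$. Translation is continuous in $L^1$, so for a small fixed $h$ this changes the law by at most $\varepsilon$ in total variation.

Let $\nu^X,\nu^Y$ be the laws of $X,Y$. Their weak parts have directions $f$ and $f-\vartheta'$, while $b+\psi=b+a-\theta'$. By Lemma 2.3,
$$\limsup d_{TV}(\nu^X,\nu_+)\le\varepsilon,\qquad\limsup d_{TV}(\nu^Y,\tilde\nu)\le3\varepsilon. \tag{13}$$

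Now let $K(x,y)$ be the conditional density of $Y$ given $X$, and let $g$ be the density of $Y$. Writing $Y_i$ for the weak coordinates, we have
$$\iota:=\log\frac{K(X,Y)}{g(Y)}=\iota_0+\sum_{i=1}^k\Big(\tfrac12\log k-\log\vartheta_{j(i)}(Y_i)-\zeta_i\Big).$$
The term $\iota_0$ comes from the strong block. It is almost surely finite and its law does not depend on $k$. The densities of the $Y_i$ tend to $1$ uniformly, and $\log\vartheta_j\in L^2$. By Chebyshev's inequality,
$$\frac{\iota-\log n}{k}-\log\frac{\delta_k}{\sqrt{2\pi e}}+\mathcal E(\vartheta)\to0\quad\text{in probability}.$$
By (12) there is $\eta>0$ such that $\beta_k:=\mathbb P(\iota>\log n-\eta k)\to0$.

**Step 3: Soft covering.** This step is a standard argument of information theory [9, 10]. Let $X^1,\dots,X^M$ be independent with law $\nu^X$. Write $K=K_1+K_2$, where $K_1=K\,\mathbf 1\{K\le ne^{-\eta k}g\}$.

For each $y$, the variance of $M^{-1}\sum_lK_1(X^l,y)$ is at most $M^{-1}ne^{-\eta k}g(y)^2$. The expected total mass of $K_2(X^l,\cdot)$ is $\beta_k$. Consequently
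$$\mathbb E\int\Big|\frac1M\sum_lK(X^l,y)-g(y)\Big|\,dy\le\sqrt{ke^{-\eta k}}+2\beta_k\to0 .$$
The kernel moves points upwards, so $\mathbf 1_U(x)\le\int_UK(x,y)\,dy$ for every upper set $U$. It follows that
$$\mathbb E\sup_U\Big(\frac1M\sum_l\mathbf 1_U(X^l)-\nu^Y(U)\Big)\to0 .$$
Finally, couple each $X^l$ with a point of law $\nu_+$ so that they differ with probability $d_{TV}(\nu^X,\nu_+)$. By (13), the upper limit of the expectation in the lemma is at most $4\varepsilon$. □

## 5 Limit of the discriminant function, Part II

Lemma 4.3 applies to a vanishing fraction of the *positives*. This matters because upper sets generated by so few points cannot adapt to the *negatives*, as in sample compression [11]. From here on, random quantities converge in probability, and $o(1)$ is understood in the same sense.

**Lemma 5.1.** *Let $B=B_k$ be deterministic Borel sets. Let $A\subset P$ be random subsets, possibly depending on the whole sample, with $|A|/n\to0$. Then*
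$$N_n(B\cap{\uparrow}A)-\nu_-(B\cap{\uparrow}A)\to0 .$$

*Proof.* Fix $\eta>0$ and choose $\beta\in(0,1)$ with $\beta\log(e/\beta)<\eta^2$. Condition on $P$. It has at most $(e/\beta)^{\beta n}$ subsets of size at most $\beta n$. For each of them, Hoeffding's inequality bounds the probability of a deviation larger than $\eta$ by $2e^{-2\eta^2n}$. A union bound completes the proof. □

For possibly random functions $f,g$ and measures $\nu$, we write "$f\approx g$ under $\nu$" if $\nu\{|f-g|>\varepsilon\}\to0$ for every $\varepsilon>0$. We now reach the main result.

**Theorem 5.2** (The learned function). *Let $\delta<\infty$, and let $T$ be given by (6). On unseen data, that is, under both $\nu_-$ and $\nu_+$,*
$$\log Q_{\min}\approx T,\qquad \log Q_{\max}\approx T+\tau .$$
*On the training sample,*
$$\log Q\approx T\ \text{ under }N_n,\qquad\log Q\approx T+\tau\ \text{ under }P_n .$$

*Proof.* Fix a level $c\in\mathbb R$ that is not an atom of the limit laws in (8). Put
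$$\lambda=e^c,\qquad V=V_\lambda,\qquad H=\{T\ge c\},\qquad H_+=\{T+\tau\ge c\},$$
$$F(U)=P_n(U)-\lambda N_n(U),\qquad F^*=\tilde\nu(H)-\lambda\nu_-(H).$$
By (8) and the law of large numbers,
$$P_n(H_+)=\tilde\nu(H)+o(1),\qquad N_n(H)=\nu_-(H)+o(1). \tag{14}$$

**Step 1: A good candidate.** With $\Gamma_k$ and $\tau_k$ from (11), let
$$P^\circ=\{x\in P\cap\Gamma_k:\ T(x)\ge c-\tau_k\},\qquad U^\circ={\uparrow}P^\circ .$$
A point $y\notin H$ lies in $U^\circ$ only if some $x\in P\cap\Gamma_k$ satisfies $x\le y$ and $T(y)-T(x)<\tau_k$. By (11), the probability of this tends to zero uniformly in $y$. As $N$ is independent of $P$, and as $\tau_k\to\tau$, we obtain
$$\nu_-(U^\circ\setminus H)\to0,\qquad N_n(U^\circ\setminus H)\to0,\qquad P_n(P^\circ\triangle H_+)\to0. \tag{15}$$
Lemma 2.1, (14) and (15) give
$$F(V)\ge F(U^\circ)\ge F^*-o(1). \tag{16}$$

**Step 2: The training negatives.** Draw a uniformly random subset $P'\subset P$ of size $M=\lceil n/k\rceil$, and put $U'={\uparrow}(V\cap P')$. Given the sample, the fraction of $P'$ lying in $V$ has mean $P_n(V)$ and variance at most $1/M$. Here $M\to\infty$ because $\delta<\infty$. Unconditionally, $P'$ consists of independent points with law $\nu_+$. So Lemma 4.3 gives
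$$P_n(V)\le\tilde\nu(U')+o(1).$$
Since $U'\cap S\subset V$, Lemma 5.1 gives
$$N_n(V)=\nu_-(U')+N_n(V\setminus U')+o(1).$$

Let $\tilde H=\{\tilde g>\lambda g_-\}$. By (7), (8) and contiguity, $H\triangle\tilde H$ has vanishing measure under $\nu_-$ and $\tilde\nu$. The Neyman–Pearson identity therefore reads
$$\tilde\nu(U')-\lambda\nu_-(U')=F^*-I+o(1),\qquad I=\int_{U'\triangle\tilde H}|\tilde g-\lambda g_-| .$$
Combining the last three displays, we find
$$F(V)+\lambda N_n(V\setminus U')+I\le F^*+o(1).$$
Comparison with (16) shows that
$$F(V)=F^*+o(1),\qquad N_n(V\setminus U')\to0,\qquad I\to0. \tag{17}$$

For every $\eta>0$,
$$\nu_-(U'\triangle\tilde H)\le I/\eta+\nu_-\{|\tilde g/g_--\lambda|<\eta\}.$$
The upper limit of the last term tends to zero with $\eta$, because $c$ is not an atom. Thus
$$\nu_-(U'\triangle H)\to0. \tag{18}$$
Lemma 5.1, applied to $H$ and to its complement, together with (14) now gives $N_n(U'\triangle H)\to0$. By (17),
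$$N_n(V\triangle H)\to0. \tag{19}$$

**Step 3: The training positives.** The subsample $V\cup(U^\circ\cap S)$ is monotone. Optimality of $V$, together with (15) and (19), yields
$$P_n(U^\circ\setminus V)\le\lambda N_n(U^\circ\setminus V)\le\lambda N_n(U^\circ\setminus H)+\lambda N_n(H\setminus V)\to0 .$$
Hence $P_n(H_+\setminus V)\to0$ by (15). On the other hand, (14), (17) and (19) give
$$P_n(V)=F(V)+\lambda N_n(V)=P_n(H_+)+o(1).$$
Therefore
$$P_n(V\triangle H_+)\to0. \tag{20}$$

**Step 4: Unseen points.** We must exclude that a few exceptional *positives* in $V$ cover a large region outside $H$. Let $A=(V\cap P)\setminus P^\circ$. By (15) and (20), $|A|/n\to0$. By Lemma 2.1,
$$U'\subset\{Q_{\min}\ge\lambda\}\subset U^\circ\cup{\uparrow}A .$$
All sample points of ${\uparrow}A$ belong to $V$. So Lemma 5.1 and (19) give
$$\nu_-({\uparrow}A\setminus H)\le N_n(V\setminus H)+o(1)\to0 .$$
With (15) and (18) we conclude that
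$$\nu_-\big(\{\log Q_{\min}\ge c\}\triangle H\big)\to0. \tag{21}$$
By contiguity the same holds under $\nu_+$.

**Step 5: From levels to values.** Given $\varepsilon>0$, choose finitely many permitted levels $c_0<\dots<c_J$ with gaps below $\varepsilon$, such that the limit laws in (8) give $(c_0,c_J)$ mass above $1-\varepsilon$. Outside the finitely many symmetric differences in (21), $T\in[c_i,c_{i+1})$ implies $\log Q_{\min}\in[c_i,c_{i+1})$. This proves $\log Q_{\min}\approx T$. In the same way, (19) and (20) prove the two statements on the training sample.

**Step 6: The largest prolongation.** Reflect the features by $x^*=(-z,1-u)$ and exchange the classes. Inequality (1) is preserved, as one sees by passing from $V$ to its complement. The layers appear in reverse order with reciprocal qualities, so $Q^*_{\min}(x^*)=1/Q_{\max}(x)$.

Assumption 2.4 holds for the new problem with
$$\ell^*(z)=-\ell(-z),\qquad a^*(u)=-a(1-u),\qquad b^*(u)=(a+b)(1-u).$$
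By Lemma 3.2, or by definition if $\delta=0$, we have $\psi^*(u)=-\psi(1-u)$ and $\tau^*=\tau$. Then (4) and (6) give $T^*(x^*)=-T(x)-\tau$. Step 5, applied to the new problem, yields $\log Q_{\max}\approx T+\tau$. □

For smaller samples the combiner separates the training data and rejects almost every new point.

**Theorem 5.3.** *If $\delta=\infty$, then the training AUC tends to $1$, and $Q_{\min}\approx0$ under $\nu_-$ and $\nu_+$.*

*Proof.* By (9), Lemma 4.1 applies to $\chi=\gamma$ and $\vartheta_j=t\omega$ for every $t>0$. Letting $t$ grow slowly, we obtain $\Gamma_k$ with $\nu_+(\Gamma_k)\to1$ and $R_k\to\infty$ for which (10) holds with $t_k=2R_k$.

Put $P^\circ=\{x\in P\cap\Gamma_k:W_\gamma(x)\ge-R_k\}$. The probability that a point $y$ with $W_\gamma(y)<R_k$ lies in ${\uparrow}P^\circ$ tends to zero uniformly. Since $W_\gamma$ is tight under $\nu_\pm$,
$$P_n(P^\circ)\to1,\qquad N_n({\uparrow}P^\circ)\to0,\qquad\nu_-({\uparrow}P^\circ)\to0 .$$
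For each $\lambda>0$, Lemma 2.1 now forces $P_n(V_\lambda)\to1$ and $N_n(V_\lambda)\to0$. This proves the first claim.

With $A=(V_\lambda\cap P)\setminus P^\circ$, Lemma 5.1 gives $\nu_-({\uparrow}A)\le N_n(V_\lambda)+o(1)\to0$. Hence $\nu_-\{Q_{\min}\ge\lambda\}\to0$, and contiguity covers $\nu_+$. □

**Corollary 5.4** (Consistency). *We have $\log Q_{\min}\approx\log(d\nu_+/d\nu_-)$ under $\nu_\pm$ if and only if $n^{1/k}/\sqrt k\to\infty$.*

*Proof.* Up to $o(1)$, the true log-likelihood ratio is (6) with $a$ in place of $\psi$. This settles $\delta=0$. For $0<\delta<\infty$, the error is asymptotically normal with variance $\|\psi-a\|^2$, which is positive by (4). For $\delta=\infty$ use Theorem 5.3. □

## 6 Training AUC and test AUC

The training AUC is that of $Q$ under $(P_n,N_n)$. The test AUC is that of $Q_{\min}$ under $(\nu_+,\nu_-)$, given the sample. Ties count one half.

**Theorem 6.1** (Learning curve). *Let $0<\delta<\infty$ and $\Delta=\ell(Z_+)-\ell(Z_-)$. Then, in probability,*
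$$AUC_{\rm train}\to\mathbb E\,\Phi\Big(\frac{\Delta+\sigma^2}{\sqrt2\,\sigma}\Big),\qquad AUC_{\rm test}\to\mathbb E\,\Phi\Big(\frac{\Delta+\sigma^2-\tau}{\sqrt2\,\sigma}\Big).$$
*The test AUC of $Q_{\max}$ has the same limit as that of $Q_{\min}$.*

*Proof.* For independent $X\sim\nu_+$ and $Y\sim\nu_-$, (8) gives
$$T(X)-T(Y)\Rightarrow\Delta+\sigma^2-\tau+\sqrt2\,\sigma\xi .$$
This law has no atoms, since $\sigma>0$ by (4). By Theorem 5.2, the test AUC of either prolongation is therefore $\mathbb P(T(X)>T(Y))+o(1)$.

Likewise, the training AUC differs by $o(1)$ from the fraction of pairs $(x,y)\in P\times N$ with $T(x)+\tau>T(y)$. That fraction has mean $\mathbb P(T(X)+\tau>T(Y))$ and variance $O(1/n)$. □

For $r=0$ the two limits are $\Phi(\sigma/\sqrt2)$ and $\Phi\big(\langle\psi,a\rangle/(\sqrt2\sigma)\big)$. The best possible AUC, that of the likelihood ratio, tends to $\Phi(\|a\|/\sqrt2)$.

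**Corollary 6.2** (Harmless overfitting). *Let $r=0$ and $0<\delta<\infty$. The test AUC tends to the best possible value if and only if $a=\mu\gamma$ for some $\mu\ge0$.*

*Proof.* If $a=\mu\gamma$, then $\theta_j=\delta\omega$ satisfies (3) by (9). So $\psi=(\mu+\delta)\gamma$, and the test AUC tends to $\Phi(\mu/\sqrt2)$.

Conversely, optimality means $\langle\psi,a\rangle=\sigma\|a\|$, so $a=\kappa\psi$ with $\kappa\ge0$. By (4), $(1-\kappa)\sigma^2=\tau>0$. Inequality (5) with $\vartheta_j=\delta\omega$ gives $\tau\le\delta\langle\psi,\gamma\rangle$. Further, (2), (3), (9) and Jensen's inequality give
$$(1-\kappa)\langle\psi,\gamma\rangle=\langle\gamma,-\theta'\rangle=\sum_j\alpha_j\int\frac{\theta_j}{\omega}\ge\delta .$$
Together these yield $\sigma^2\le\langle\psi,\gamma\rangle^2$ with $\langle\psi,\gamma\rangle>0$. As $\|\gamma\|=1$, this forces $\psi=\sigma\gamma$. □

## 7 Examples

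In this section $b=0$ and $0<\delta<\infty$.

**Example 7.1** (Useless features). If $a=0$, then $\psi=\delta\gamma$ and $\tau=\delta^2$. For any strong block allowed by Assumption 2.4,
$$\log Q_{\min}(z,u)\approx\ell(z)+\frac{\delta}{\sqrt k}\sum_i\Phi^{-1}(u_i)-\frac{\delta^2}2 .$$
The combiner thus merges the useless features by Stouffer's rule of summing normal scores. It then treats the sum as one informative feature whose class means are $\delta$ apart.

For $Q_{\max}$ the last term is $+\delta^2/2$. The geometric mean of the two prolongations removes this offset and treats the classes symmetrically, a property asked for in [1, Section 10]. It does not remove the noise.

**Example 7.2** (Gaussian features). Let a feature of group $j$ be $\mathcal N(0,1)$ for *negatives* and $\mathcal N(\mu_j/\sqrt k,1)$ for *positives*, independently of the others, with $\mu_j\ge0$. Then $a_j=\mu_j\Phi^{-1}$. By (9), system (3) is solved by $\psi_j=w_j\Phi^{-1}$, where
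$$w_j=\frac{\mu_j+\sqrt{\mu_j^2+4\tau}}2,\qquad\prod_j(w_j-\mu_j)^{\alpha_j}=\delta .$$
In the limit the combiner ranks points by a weighted average. Its weights $w_j$ are more nearly equal than the optimal weights $\mu_j$.

**Example 7.3** (Feature selection). Take one strong Gaussian feature with unit variance and class means $d>0$ apart, and one group as in Example 7.2 with parameter $\mu$. With $w=\mu+\delta$, Theorem 6.1 gives
$$AUC_{\rm train}\to\Phi\Big(\sqrt{\frac{d^2+w^2}2}\Big),\qquad AUC_{\rm test}\to\Phi\Big(\frac{d^2+\mu w}{\sqrt{2(d^2+w^2)}}\Big).$$
The strong feature alone has AUC $\Phi(d/\sqrt2)$. Including the weak group therefore pays exactly when
$$\delta\,(d^2-\mu^2)<\mu\,(d^2+\mu^2).$$
For instance, along $n=\lceil k^{k/2}\rceil$ we have $\delta\approx1.52$. With $d=2$ and $\mu=0$ the best AUC is $0.92$, while the training AUC tends to $0.96$ and the test AUC to $0.87$.

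**Example 7.4** (Threshold features). Let $m=1$ and $a(u)=\mu\,\mathrm{sign}(u-\frac12)$ with $\mu>0$, so that only the side of the median matters. Then $\psi$ is the quantile function of the bimodal density $p(s)\propto\exp(-(|s|-\mu)^2/(2\tau))$. Indeed, $\theta=\tau\,p\circ\psi$ satisfies $\theta'=a-\psi$ and $\psi'\theta=\tau$, and the second equation of (3) fixes $\tau$. The learned terms thus need not be normal scores.

## 8 Discussion: relationship to isotonic regression and random orders

The values $Q/(1+Q)$ form the isotonic regression of the class labels [12]. Theorem 5.2 is therefore also a limit theorem for binary isotonic regression in growing dimension.

Han, Wang, Chatterjee and Samworth [3] obtain worst-case squared errors of order $n^{-1/k}$, up to logarithmic factors, in fixed dimension. Gamarnik and Gaudio [4] allow growing dimension, use the same two prolongations, and prove consistency for $n=e^{\omega(k^2)}$. Both works admit arbitrary bounded monotone regression functions, while our signal is more special. Within our model we obtain a necessary and sufficient sample size, and we identify the estimator and its errors where it is inconsistent. Exact descriptions of this kind are known for parametric methods such as logistic regression [13]. We know of none for multivariate isotonic regression.

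The threshold of Corollary 5.4 is a property of this estimator. Other algorithms learn monotone Boolean functions under product measures, to fixed accuracy, from $\exp(\tilde O(\sqrt k))$ examples; see Black [14] and the references there.

Two aspects of the pure noise case have precedents in the theory of random orders. Brightwell [15] found antichains of size of order $\sqrt k\,n^{1-1/k}$ among $n$ uniform points, which already shows the scale of $\delta$. Elvey Price and Park [16] proved that, in fixed dimension, large uniformly random antichains concentrate on the surface $\sum_i\Phi^{-1}(u_i)=0$. This is a level set of the statistic in Example 7.1. These works concern unlabeled points, and our proofs do not use them.

That a first moment bound such as Lemma 4.1 can become sharp as the dimension grows is known from random chains [17] and random matchings [18]. Our proof combines such a bound with the coupling of [8], soft covering [9, 10] and compression [11]. The two resulting estimates agree exactly at the solution of (3), and this determines the trained function.

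## 9 Discussion: open problems

1. **Finite dimension.** Our results are limits without rates. How accurate are they for ten or twenty features?
2. **Ranking with smaller samples.** For $\delta=\infty$ the scores of unseen points tend to zero, but their order may still be informative. We have not determined the test AUC in this case.
3. **Correlated base classifiers.** Assumption 2.4 excludes strong dependence among the weak features. What replaces $\delta$ when they share latent factors?
4. **Several ordered classes.** Do the multi-class reductions of [1, Section 9] have similar limits?

## References

[1] S. Grosman. Trainable monotone combiner. Manuscript, May 2020.

[2] W. Kotłowski and R. Słowiński. On nonparametric ordinal classification with monotonicity constraints. *IEEE Transactions on Knowledge and Data Engineering*, 25(11):2576–2589, 2013.

[3] Q. Han, T. Wang, S. Chatterjee and R. J. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 47(5):2440–2471, 2019.

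[4] D. Gamarnik and J. Gaudio. Sparse high-dimensional isotonic regression. arXiv:1907.01715, 2019.

[5] R. Potharst and A. J. Feelders. Classification trees for problems with monotonicity constraints. *ACM SIGKDD Explorations Newsletter*, 4(1):1–10, 2002.

[6] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[7] R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29(1):1–17, 1998.

[8] C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer. Maximum entropy distribution of order statistics with given marginals. *Bernoulli*, 24(1):115–155, 2018.

[9] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.

[10] P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11):7071–7096, 2013.

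[11] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[12] T. Robertson, F. T. Wright and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[13] P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116(29):14516–14525, 2019.

[14] H. Black. Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions. arXiv:2310.12375.

[15] G. Brightwell. Random $k$-dimensional orders: width and number of linear extensions. *Order*, 9:333–342, 1992.

[16] A. Elvey Price and M. Park. The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371, 2026.

[17] B. Bollobás and P. Winkler. The longest chain among random points in Euclidean space. *Proceedings of the American Mathematical Society*, 103(2):347–353, 1988.

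[18] M. Talagrand. Matching random samples in many dimensions. *Annals of Applied Probability*, 2(4):846–856, 1992.
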